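# Online Selection of Diverse Committees by Exactly Fair Lottery

Claude

*Autonomous unpublished manuscript*

## Abstract

A citizens' assembly is meant to be drawn by lot, yet it is recruited from volunteers, and some groups volunteer more than others. Quotas restore the share of each feature, but they do not restore equal chances. We ask whether an online recruiter who knows only the quotas can run an exactly fair lottery. When each feature multiplies the volunteering rate by an unknown factor, the answer is yes. With $d$ features, our first strategy gives all citizens exactly the same chance and misses each quota by less than $d$ seats. For generic rates, the expected number of volunteers it screens exceeds the minimum for a fully informed fair recruiter by a constant independent of the committee size. Our second strategy scales to many features. It is approximately fair, and the law of its committee does not depend on the volunteering rates at all.

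## 1 Introduction

The legitimacy of a citizens' assembly rests on two promises: it resembles the population, and everybody had the same chance to sit in it. Do et al. [2021] study the first promise in an online model. Volunteers arrive one at a time, each is accepted or rejected on the spot, and the goal is to match target proportions on several features while screening few people. They leave the second promise aside.

The first promise does not imply the second. In a simple example with two features, their greedy and constrained-MDP strategies both meet the targets, and both give some citizens three times the chance of others. Repairing this looks difficult, because the recruiter knows neither the volunteering rates nor the joint distribution of features in the population. Estimating them leaves a bias.

We therefore ask: *can an online committee be an exactly fair lottery when only the targets are known, and how many volunteers does this take?*

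We use the participation model of Flanigan et al. [2020], in which the effects of the features on volunteering multiply. Let $M$ be the largest factor by which a combination of features is under-represented among volunteers. A fair committee of size $K$ requires $KM$ volunteers on average, even with full information. We give two strategies that use only the targets.

- The *planning* strategy is exactly fair for every $K$, and its representation loss is always below $d/K$. It screens $KM+O(1)$ volunteers for generic rates, and $KM+O(\sqrt K)$ in all cases. Both bounds are optimal. The hidden constants grow with the number of feature combinations.
- The *minimum-product* strategy avoids this dependence. Its fairness is approximate, but it removes the influence of the volunteering rates exactly.

Section 2 reviews related work. Section 3 states the problem and its limits. Sections 4 and 5 present the two strategies, Section 6 gives a numerical illustration, and Section 7 concludes. Proofs are in the appendix.

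## 2 Related work

**Diverse committees.** Lang and Skowron [2018] study multi-attribute proportional representation offline. Our online model is that of Do et al. [2021]. Their guarantees concern single features, whereas ours also concern every intersection of features and every individual.

**Fair sortition.** The closest result is Theorem 1 of Flanigan et al. [2020]. In our notation, their offline algorithm uses a pool of expected size $\alpha KM$. It gives each citizen at least $1-o(1)$ times the fair chance as $\alpha\to\infty$, and meets the quotas up to a factor $1\pm\alpha^{-0.49}$ and $d$ further seats. It allows arbitrary rates and a finite population, but takes the rates as input; they fit the multiplicative model using a separate survey. Within that model, we obtain exact fairness online, with no rates, no survey and $\alpha\to1$. Later algorithms equalise chances among pool members [Flanigan et al., 2021] or maximise entropy over panels [de Azevedo and Gölz, 2026], which are different goals.

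**Raking and exact simulation.** Rescaling a table to given marginals is called raking [Deming and Stephan, 1940; Csiszár, 1975]. It corrects multiplicative selection bias asymptotically [Little and Wu, 1991]. Making it exact is a Bernoulli factory problem [Keane and O'Brien, 1994; Nacu and Peres, 2005]. General existence criteria are known [Paes Leme and Schneider, 2022], but they do not give the costs we need.

Our estimator combines known devices: waiting times whose relative error has a known law [Huber, 2017], higher-order bias correction [Holtz et al., 2011], and randomised telescoping [Rhee and Glynn, 2015]. The usual obstacle is that such estimators can be negative [Jacob and Thiery, 2015; see also Koskela et al., 2025]. We show that ours is positive on every instance. Our second strategy draws on the Poisson representation of Li and El Gamal [2018] and on the scale invariance of biproportional apportionment [Balinski and Demange, 1989].

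## 3 Formal setting

### 3.1 Problem definition

A *type* is a vector $x\in\mathcal X=[D_1]\times\dots\times[D_d]$. Feature $i$ has a target distribution $\rho^i\in(0,1)^{D_i}$. Let $\mathcal P$ be the set of distributions on $\mathcal X$ with these marginals. The population has an unknown distribution $q\in\mathcal P$ with full support. A citizen of type $x$ volunteers with unknown probability $\beta(x)=\prod_i\beta_i(x^i)>0$. The volunteers $x_1,x_2,\dots$ are thus i.i.d. with law $p\propto q\beta$. We set
$$M=\max_x \frac{q(x)}{p(x)}.$$

A strategy knows $\rho$ and $K$. It accepts or rejects each volunteer irrevocably, and stops at the step $\tau$ at which its committee $C_\tau$ has $K$ members. Its *sample complexity* is $\mathbb E[\tau]$. Its *representation loss* is $\|\lambda(C_\tau)-\rho\|_\infty$, where $\lambda^i_j$ is the fraction of members with $x^i=j$.

Let $N_x$ be the number of members of type $x$. A strategy is

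- *fair* if $\mathbb E[N_x]=Kq(x)$ for all $x$, $q$ and $\beta$;
- *neutral* if, for every $q$, the law of $(N_x)_x$ does not depend on $\beta$.

Citizens of the same type are interchangeable in this model. Fairness therefore gives everyone the same chance, and gives every group, however defined, its population share in expectation.

Let $V$ be the space of functions $f(x)=\sum_if_i(x^i)$, of dimension $n=1+\sum_i(D_i-1)$. For $f\in V$, the mean $\rho(f):=\sum_xq(x)f(x)$ can be computed from the targets alone. The participation model says that $\theta:=\log(q/p)$ belongs to $V$. The following fact is classical.

**Lemma 1.** *For each $y\in\mathbb R^{\mathcal X}$, exactly one element $Q(y)$ of $\mathcal P$ has the form $e^{y+f}$ with $f\in V$. In particular, $Q(y+f)=Q(y)$ for $f\in V$, and $q=Q(\log p)$.*

*Remark.* By Lemma 1, every $p$ with full support arises from exactly one population. The model therefore places no further restriction on the stream.

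### 3.2 Limits of fair selection

**Example 1.** Take gender and age as binary features, and let $q$ be uniform on $(MS,MJ,FS,FJ)$. Men volunteer three times as often as women, and seniors three times as often as juniors. Then $p=(9,3,3,1)/16$.

The `CMDP` strategy of Do et al. maximises the acceptance rate subject to meeting the targets in expectation. It accepts senior men with probability $1/9$ and everybody else surely, which gives the shares $(1,3,3,1)/8$.

Their `Greedy` strategy accepts whoever fits the quotas. With vanishing tolerance and large $K$, it fills the quotas of men and seniors after about $2K/3$ seats, and then takes only junior women. This gives the shares $(3,1,1,3)/8$. The two strategies are unfair by the same factor, in opposite directions.

**Proposition 1.**

*(a) Every fair strategy has $\mathbb E[\tau]\ge KM$, even if it knows $q$ and $\beta$ and may defer its decisions.*

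*(b) If $\beta$ is constant, so that $M=1$, every strategy whose loss is always at most $d/K$ has $\mathbb E[\tau]\ge K+\Omega(\sqrt K)$.*

*(c) Consider rules that inspect a pool of fixed size, and either choose the committee from it or discard it and start afresh. With two binary features and uniform targets, no such rule is fair.*

*(d) If the model is enlarged by a single positive non-multiplicative $\beta$, no strategy is fair.*

Exact fairness is thus out of reach for fixed pools, and the multiplicative model cannot be enlarged.

From now on, we give volunteer $t$ an artificial *timestamp* $s_t$. The gaps $s_t-s_{t-1}$, with $s_0=0$, are independent standard exponential variables drawn by the recruiter. The volunteers of the different types then form independent Poisson processes with rates $p(x)$. The expected number of volunteers up to a stopping time $\sigma$ is $\mathbb E[\sigma]$.

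## 4 $\mathcal X$ is small: planning strategy

### 4.1 Our estimator

We first construct a random element of $\mathcal P$ whose mean is exactly $q$. Let $m_k=2^km_0$, for an integer $m_0$ chosen below. Let $U_{x,k}$ be the waiting time for $m_k$ volunteers of type $x$, and let $\psi$ be the digamma function. Then
$$Y_k(x):=\psi(m_k)-\log U_{x,k}=\log p(x)+\xi_k(x).$$
Since $p(x)U_{x,k}$ has the law $\mathrm{Gamma}(m_k,1)$, the noise $\xi_k$ is centred and its law is *known*. For $j<k$, the ratio $U_{x,j}/U_{x,k}$ is a Beta variable independent of $U_{x,k}$. Hence $\xi_j-\xi_k$ is independent of $\xi_k$, and its law is known too.

Define the smoothing operators
$$T_kH(y)=\mathbb E[H(y+\xi_k)],\qquad S_{j,k}H(y)=\mathbb E[H(y+\xi_j-\xi_k)].$$
They commute, do not depend on $p$, and satisfy $T_j=T_kS_{j,k}$. Put $G_k=(3I-3T_k+T_k^2)Q$. For $k\ge1$, put $\pi_k=4\cdot5^{-k}$ and
$$H_k=S_{0,k}G_0+\frac{G_k-S_{k-1,k}G_{k-1}}{\pi_k}.$$
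One *call* of the estimator draws a level $\kappa\ge1$ with law $\pi$, observes the stream for the time $U=\max_xU_{x,\kappa}$, and returns $\hat q=H_\kappa(Y_\kappa)$.

**Proposition 2.** *There is an $m_0$, depending only on $\mathcal X$, such that for all $q$ and $\beta$:*

*(a) $\hat q$ always lies in $\mathcal P$ and has full support, and $\mathbb E[\hat q]=q$;*

*(b) the law of $\hat q$ does not depend on $\beta$, and $\mathbb E[(\min\hat q)^{-2}]<\infty$;*

*(c) $\mathbb E[U^2]<\infty$ and $\mathbb E[U]\le c_0M/\min q$, where $c_0=3m_0|\mathcal X|$.*

No lower bound on $p$ is needed, because the derivatives of $\log Q$ are bounded on the whole space.

We also use randomised Beck–Fiala rounding [Beck and Fiala, 1981], as do Flanigan et al. [2020].

**Lemma 2.** *For each $z\in K\mathcal P$, there is a random vector $N$ with $N_x\in\{\lfloor z_x\rfloor,\lceil z_x\rceil\}$, $\mathbb E[N]=z$, $\sum_xN_x=K$, and $|\sum_{x:x^i=j}N_x-K\rho^i_j|<d$ for all $i,j$.*

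The strategy maintains a plan $z$, which records how many seats have been opened to each type. It learns and recruits from the same volunteers.

> **Algorithm 1: `Fair-Plan`**
>
> Start with $z=0$. Accept a volunteer of type $x$ if and only if this leaves at most $z_x$ members of that type. Meanwhile, on the same stream, run rounds $r=1,2,\dots$ until $\sum_xz_x=K$:
>
> 1. Make two successive calls of the estimator, obtaining $\hat q'_r$ and $\hat q_r$.
> 2. Set $b_r=5c_0/\min\hat q'_r$ and $\tilde b_r=\min(b_r,\,K-\sum_xz_x)$.
> 3. After deciding on the last volunteer of the round, set $z\leftarrow z+\tilde b_r\hat q_r$.
>
> Then replace $z$ by its rounding $N$, and recruit until the committee is full.

### 4.2 Theoretical guarantees

**Theorem 1.** *For every $K$, `Fair-Plan` is fair and neutral, and its loss is always less than $d/K$. Moreover,*
$$\mathbb E[\tau]\le KM+O(\sqrt K).$$
*If each $\beta_i$ has a unique minimiser, then*
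$$\mathbb E[\tau]\le KM+O(1).$$
*The constants depend on $\mathcal X$, $q$ and $\beta$, but not on $K$.*

Proposition 1(a) and (b) give matching lower bounds. The sizes $b_r$ are chosen so that the plan opens seats to the scarcest volunteers faster than they arrive. In expectation, only boundedly many of them are lost to learning.

*Remark.* One can instead draw the type of each seat from its own copy of $\hat q$. The committee is then exactly an i.i.d. sample from the population, at cost $O(K)$.

Theorem 1 concerns sample complexity, and we claim no bound on the time needed to evaluate $H_k$. Its constants are also large, since each call waits for every type. We now address the case of many types.

## 5 $\mathcal X$ is large: minimum-product strategy

Suppose that women start to volunteer twice as fast, so that their timestamps are halved. All committees that meet the quotas contain the same number of women. The *product* of the members' timestamps is therefore divided by the same number for all of them, and the committee that minimises this product does not change.

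We apply this observation to a fractional committee of size $k$:
$$\min_{0\le w_t\le1}\ \sum_tw_t\log s_t\quad\text{subject to}\quad\sum_{t:x_t^i=j}w_t=k\rho^i_j\quad\forall i,j.$$
The dual of this linear program maximises, over $F\in V$, the concave function
$$J_k(F)=k\rho(F)-\sum_t\big(F(x_t)-\log s_t\big)^+.$$
By its *solution* we mean the lexicographically smallest maximiser in a fixed basis of $V$.

> **Algorithm 2: `Min-Product`**, with parameter $m>0$
>
> 1. Draw $k$ uniformly from the interval $[m,2m]$.
> 2. *(Pilot)* Reject volunteers until the problem restricted to the first $t$ of them has a solution $F$ with $\max F<\log s_{t+1}$.
> 3. Accept each later volunteer $x$ with probability $e^{F(x)-\max F}$, until $K$ are accepted.

The maximum of $F$ is computed feature by feature, so the strategy never enumerates $\mathcal X$.

Write $\|f\|_q^2=\sum_xq(x)f(x)^2$, and let $\Lambda$ be the maximum of $\|f\|_\infty^2/\|f\|_q^2$ over nonzero $f\in V$. For example, if the features are pairwise independent in the population, then $\Lambda\le\sum_i\max_j1/\rho^i_j$.

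**Theorem 2.** *For all $m$ and $K$, `Min-Product` is neutral. Given the pilot, its members are i.i.d. with some law $\tilde q$. For every population,*
$$\mathbb E[\mathrm{KL}(q\,\|\,\tilde q)]\le\varepsilon:=\frac nm\Big(1+\log\big(1+\tfrac{2m}{n}\big)\Big),$$
*and the expected loss is at most $\sqrt{\varepsilon/2}+\sqrt{\log(4n)/(2K)}$. If moreover $\eta:=\sqrt{\Lambda n/m}\le1/128$, then, with absolute constants,*
$$\mathbb E[N_x]=(1\pm O(\eta))\,Kq(x)\quad\forall x,\qquad \mathbb E[\tau]\le(1+O(\eta))\,M(K+2m).$$

The bound $\varepsilon$ holds however rare the types are and however correlated the features are. For $K\gg\Lambda n$, the choice $m=K^{2/3}(\Lambda n)^{1/3}$ brings both the individual chances and the sample complexity within a factor $1+O((\Lambda n/K)^{1/3})$ of their ideal values. With balanced, pairwise independent binary features, this requires $K\gg d^2$, although there are $2^d$ types.

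## 6 Numerical illustration

We evaluate the cost of fairness on the Brexit assembly instance of Do et al. [2021], where $p$ is a product of tabulated marginals. The figures below are calculated from their table; we ran no simulations.

Here $M$ is the product, over the six features, of the largest ratio of target to marginal:
$$M\approx1.03\times1.01\times1.87\times1.33\times1.32\times1.20\approx4.1.$$
Each maximum is attained once, so the $O(1)$ case of Theorem 1 applies. For large committees, exact fairness costs about 4.1 volunteers per seat. Do et al. report roughly 2.5 for `CMDP`.

That saving comes from excluding people. The quota for young people caps the acceptance rate of `CMDP` at $0.154/0.288<0.54$. A vertex solution of its linear program randomises on at most $n-1=13$ types, each of mass below $0.016$. More than a quarter of the volunteers thus belong to types that it never accepts.

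## 7 Conclusion

Under multiplicative self-selection, the targets alone suffice to recruit a committee online by an exactly fair lottery, at asymptotically optimal cost. Exact neutrality is possible with an overhead polynomial in $n$ and $\Lambda$. We leave open whether exact fairness is possible with such an overhead.

## A Proofs of Section 3

*Proof of Lemma 1.* The function $f\mapsto\sum_x\big(e^{y(x)+f(x)}-q(x)f(x)\big)$ is strictly convex and coercive on $V$. It therefore has exactly one critical point, and $f$ is critical if and only if $e^{y+f}\in\mathcal P$. The other claims follow from uniqueness. ∎

*Proof of Proposition 1.* (a) The count $N_x$ is at most the number of volunteers of type $x$ screened. Wald's identity gives $Kq(x)\le p(x)\mathbb E[\tau]$.

(b) Let $B\sim\mathrm{Bin}(K,\rho^1_1)$ count the volunteers with $x^1=1$ among the first $K$. Then $\tau-K\ge(K\rho^1_1-d-B)^+$, whose mean is $\Omega(\sqrt K)$ by the central limit theorem.

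(c) We use a rationality argument, as in Mossel and Peres [2005]. For such a rule, $\mathbb E[N_x]$ is a ratio of polynomials in $p$. Take $p\propto(s,1,1,1)$. Raking preserves the odds ratio $s$, so $q(MS)=\sqrt s/(2+2\sqrt s)$. This is not a rational function of $s$.

(d) Suppose $\log\beta\notin V$, and let $p\propto q\beta$. The population $q'=Q(\log p)$, with multiplicative rates proportional to $p/q'$, generates the same stream. Since $\log(q/p)\notin V$, we have $q'\ne q$. No strategy is fair for both. ∎

## B Proofs of Section 4

### B.1 Proof of Proposition 2

Here $\|\cdot\|$ is the sup norm, and $c$ denotes constants that depend only on $\mathcal X$.

**Derivatives of $Q$.** Let $\Phi$ be a matrix whose columns form a basis of $V$. Let $u=\log Q(y)$ and $W=\operatorname{diag}(e^u)$. We know that $u-y\in V$ and that $\Phi^\top e^u$ is constant. By the implicit function theorem, $u$ is smooth and
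$$\frac{\partial u}{\partial y}=I-\Phi(\Phi^\top W\Phi)^{-1}\Phi^\top W.$$
Cramer's rule and the Cauchy–Binet formula give the identity [Ben-Tal and Teboulle, 1990]
$$(\Phi^\top W\Phi)^{-1}\Phi^\top Wh=\sum_Bw_B\,\Phi_B^{-1}h_B\qquad(h\in\mathbb R^{\mathcal X}).$$
The sum is over the sets $B$ of $n$ rows with $\Phi_B$ invertible. The weights $w_B\propto\det(\Phi_B)^2\prod_{x\in B}e^{u(x)}$ sum to one.

Thus $\partial u/\partial y$ is a fixed polynomial in $w$. So is
$$\frac{\partial w_B}{\partial u(x)}=w_B\Big(\mathbf 1_{x\in B}-\sum_{B'\ni x}w_{B'}\Big).$$
By induction, each derivative of $u$ of positive order is a fixed polynomial in $w$, and is therefore bounded. In particular, for some $A$ depending only on $\mathcal X$,
$$e^{-A\|h\|}Q_x(y)\le Q_x(y+h)\le e^{A\|h\|}Q_x(y).\tag{1}$$
For a smooth $H:\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X}$, define
$$[H]_j=\sup_{y,\;x,\;|\alpha|\le j}\frac{|\partial^\alpha H_x(y)|}{Q_x(y)}.$$
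Since $Q=e^u$, all the norms $[Q]_j$ are finite, and $[Q]_6\le c$.

**Smoothing.** Assume $m_0\ge\max(4,4A^2)$. Call a centred random vector $\zeta$ *$m$-small* if $\mathbb E[e^{\sqrt m\|\zeta\|}]\le2e^2|\mathcal X|$.

For $s=\pm\sqrt{m_k}$, we have $|s|\le m_k/2$. Taylor's formula and the bound $\psi'(t)\le2/t$ for $t\ge1$ give
$$\log\mathbb E[e^{s\xi_k(x)}]=s\psi(m_k)+\log\Gamma(m_k-s)-\log\Gamma(m_k)\le2.$$
Hence $\xi_k$ is $m_k$-small. For $j<k$, we have $\xi_j-\xi_k=\mathbb E[\xi_j\mid\xi_j-\xi_k]$, so $\xi_j-\xi_k$ is $m_j$-small by Jensen's inequality.

Let $T$ be the smoothing operator of an $m$-small $\zeta$, with $m\ge m_0$, and suppose $[H]_{j+2}<\infty$. By (1), we may differentiate under the expectation. Expand $\partial^\alpha H_x(y+\zeta)$ to first order, for $|\alpha|\le j$. The linear term has mean zero, and the remainder is at most $c[H]_{j+2}\|\zeta\|^2e^{A\|\zeta\|}Q_x(y)$. Since $A\le\sqrt m/2$, we have $\mathbb E[\|\zeta\|^2e^{A\|\zeta\|}]\le c/m$. Therefore
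$$[(I-T)H]_j\le\frac cm[H]_{j+2}.\tag{2}$$

**Positivity.** Write $T=T_k$ and $S=S_{k-1,k}$, so that $TS=T_{k-1}$. Expanding both sides shows that
$$G_k-SG_{k-1}=(I-S)\big[(I-TS)^2+(I-TS)(I-T)+(I-T)^2\big]Q.$$
Three applications of (2) give
$$\frac{[G_k-SG_{k-1}]_0}{\pi_k}\le c\,m_0^{-3}(5/8)^k.$$
Next, $G_0-Q=(I-T_0)Q+(I-T_0)^2Q$, so $[G_0-Q]_2\le c/m_0$. One more application of (2) gives $[S_{0,k}G_0-G_0]_0\le c/m_0$. Altogether, $[H_k-Q]_0\le c/m_0$ for all $k$. We fix $m_0$ so that this is at most $1/2$. Then, coordinatewise,
$$H_k\ge Q/2>0.\tag{3}$$

**Claim (a).** Each $G_k$ is an affine combination of averages of translates of $Q$, so its values have marginals $\rho$. The same then holds for $H_k$, and (3) shows that $\hat q\in\mathcal P$ has full support. Moreover, $T_kG_k=Q-(I-T_k)^3Q$ tends to $Q$ by (2). Evaluating all functions at $\log p$,
$$\mathbb E[\hat q]=\sum_{k\ge1}\pi_kT_kH_k=T_0G_0+\sum_{k\ge1}(T_kG_k-T_{k-1}G_{k-1})=Q(\log p)=q.$$

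**Claim (b).** Each $H_k$ inherits from $Q$ the invariance under translations by $V$. Hence $\hat q=H_\kappa(\log q+\xi_\kappa)$, whose law does not involve $\beta$. By (1) and (3), $\hat q\ge\frac12e^{-A\|\xi_\kappa\|}q$. Finally, $\mathbb E[e^{2A\|\xi_k\|}]\le c$ for all $k$.

**Claim (c).** Use $U\le\sum_xU_{x,\kappa}$ and $1/p(x)\le M/\min q$, together with $\mathbb E[m_\kappa]=\frac83m_0$ and $\mathbb E[m_\kappa^2]=16m_0^2$. ∎

### B.2 Proof of Lemma 2

Let $S$ be the set of fractional coordinates of $z$, and suppose it is nonempty. Then $|S|\ge2$, since the total is an integer. Call a category $\{x:x^i=j\}$ *heavy* if it contains more than $d$ elements of $S$, and let $h$ be the number of heavy categories.

There is a nonzero vector supported on $S$ whose sum vanishes both overall and on each heavy category. To see this, we count the equations.

- If the heavy categories of some feature cover $S$, the overall equation is redundant. We have $h(d+1)\le d|S|$, so $h<|S|$.
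- Otherwise $h(d+1)\le d(|S|-1)$, so $h+1<|S|$.

Move $z$ along this vector or its opposite until a further coordinate becomes an integer, with probabilities that preserve the mean. Repeat until $S$ is empty. The sum over a category changes only once that category has at most $d$ fractional coordinates. Each of them then moves by less than one in total. ∎

### B.3 Proof of Theorem 1

For the analysis, let the rounds continue forever. Round $r$ ends at time $t_r$, with $t_0=0$. Let $R$ be the round that completes the plan. Since $b_r\ge1$, we have $R\le K$. By the strong Markov property, the calls are i.i.d.

**Fairness, neutrality and loss.** The final plan $z=\sum_{r\le R}\tilde b_r\hat q_r$ belongs to $K\mathcal P$. Since $N_x\ge\lfloor z_x\rfloor$, the rounding is compatible with all earlier acceptances. The committee therefore has composition $N$, and Lemma 2 bounds its loss. The law of $N$ is determined by the law of $\hat q$, which proves neutrality.

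The sequences $(b_r)$ and $(\hat q_r)$ are independent. Given $(b_r)$, the coordinate $z_x$ has mean $Kq(x)$ and variance at most $\sum_{r\le K}b_r^2$. Since $\mathbb E[b_r^2]<\infty$,
$$\mathbb E[N_x]=Kq(x),\qquad\operatorname{Var}(N_x)=O(K).\tag{4}$$

**Few useful volunteers are lost.** Put $p'(x)=\min(p(x),2q(x)/M)$. Mark each volunteer of type $x$ independently with probability $p'(x)/p(x)$. Let $L_x(t)$ count the marked volunteers of type $x$ up to time $t$; it is a Poisson process with rate $p'(x)$.

The increments $a_r=L_x(t_r)-L_x(t_{r-1})$ are i.i.d. By Wald's identities and Proposition 2(c), they have finite variance, and
$$\mathbb E[a_r]=2p'(x)\mathbb E[U]\le\frac{4c_0q(x)}{\min q}<\frac{5c_0q(x)}{\min q}\le\mathbb E[b_r\hat q_r(x)].$$
The last step is Jensen's inequality, applied to $1/\hat q'_r$ at the rarest type of $q$. Choose $\bar a$ strictly between these two expectations, and define
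$$W_x=1+\sup_{r\ge1}\Big(L_x(t_r)-\sum_{j<r}b_j\hat q_j(x)\Big).$$
The expression inside the supremum equals
$$\bar a+\sum_{j\le r}(a_j-\bar a)+\sum_{j<r}\big(\bar a-b_j\hat q_j(x)\big).$$
A random walk whose i.i.d. steps have negative mean and finite variance has an integrable supremum [Kiefer and Wolfowitz, 1956]. Hence $\mathbb E[W_x]$ is finite. It does not depend on $K$.

Let $\sigma_x$ be the first time, from $t_R$ on, at which the committee has $N_x$ members of type $x$. We claim that
$$L_x(\sigma_x)\le N_x+W_x.\tag{5}$$
This is clear if no marked volunteer of type $x$ is rejected up to $\sigma_x$. Otherwise, the last such rejection occurs in a round $r\le R$, because all volunteers of type $x$ in $(t_R,\sigma_x]$ are accepted. At that moment there are more than $\sum_{j<r}b_j\hat q_j(x)-1$ members of type $x$. At least $L_x(\sigma_x)-L_x(t_r)$ more are accepted afterwards. This proves (5).

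**Sample complexity.** By (5) and optional stopping, $\mathbb E[\sigma_x]=O(K)$. The variable $L_x(\sigma_x)-p'(x)\sigma_x$ then has mean zero and variance $p'(x)\mathbb E[\sigma_x]=O(K)$. Together with (4), this shows that
$$Z_x=\frac{N_x-Kq(x)-L_x(\sigma_x)+p'(x)\sigma_x}{p'(x)}$$
has mean zero and variance $O(K)$. Inequality (5) reads
$$\sigma_x\le K\frac{q(x)}{p'(x)}+Z_x+\frac{W_x}{p'(x)},\qquad\text{where}\quad\frac{q(x)}{p'(x)}=\max\Big(\frac{q(x)}{p(x)},\frac M2\Big)\le M.$$
The committee is full at time $\max_x\sigma_x$. Thus
$$\mathbb E[\tau]\le KM+\sum_x\mathbb E|Z_x|+O(1)=KM+O(\sqrt K).$$

If each $\beta_i$ has a unique minimiser, then $q/p$ has a unique maximiser $x^*$. All other types satisfy $q(x)/p'(x)\le M-\gamma$ for some $\gamma>0$. Therefore
$$\mathbb E[\tau]\le KM+\mathbb E[Z_{x^*}]+\sum_{x\ne x^*}\mathbb E\big[(Z_x-Z_{x^*}-\gamma K)^+\big]+O(1).$$
Since $(v-\gamma K)^+\le v^2/(4\gamma K)$, each term of the sum is $O(1)$. ∎

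## C Proof of Theorem 2

**The pilot.** On the infinite stream,
$$J_k(F)=\sum_x\Big(kq(x)F(x)-\sum_{t:x_t=x}(F(x)-\log s_t)^+\Big).$$
Almost surely, each summand tends to $-\infty$ as $|F(x)|\to\infty$. A solution $F_k$ therefore exists.

A solution $F$ is unchanged when we add or delete volunteers with $\log s_t>F(x_t)$. Indeed, such a change leaves $J_k$ the same in a neighbourhood of $F$. By concavity, being the lexicographically smallest maximiser is a local property.

It follows that the pilot returns $F_k$, and that it screens exactly the volunteers with timestamp at most $\sigma=e^{\max F_k}$. It also follows that $\sigma$ is a stopping time.

**Neutrality.** Put $u_t=\log s_t-\theta(x_t)-\log k$. Given $k$, the points $(x_t,u_t)$ form a Poisson process with intensity $kq(x)e^u\,du$, which does not involve $\beta$. The lexicographic order is translation invariant. Hence $f=F_k-\theta-\log k$ is the lexicographically smallest maximiser of
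$$\Psi(g)=k\rho(g)-\sum_t\big[(g(x_t)-u_t)^+-(-u_t)^+\big].$$
So the law of $f$ does not depend on $\beta$. Given the pilot, the members are i.i.d. with law $\tilde q\propto pe^{F_k}\propto qe^f$. This proves neutrality.

**The divergence bound.** By the previous step, we may assume $p=q$. Put $E_k=\sum_xq(x)e^{F_k(x)}$, and write $\tilde q_k$ for the law obtained with size $k$. Then
$$\mathrm{KL}(q\|\tilde q_k)=\log E_k-\rho(F_k).$$

At most $k$ volunteers have $\log s_t<F_k(x_t)$, since otherwise subtracting a small constant from $F_k$ would increase $J_k$. Almost surely, at most $n$ volunteers have equality. Indeed, $n+1$ equalities would force a linear relation between their log-timestamps, with coefficients determined by their types.

We now use a Poisson version of the sampling lemma of Gärtner and Welzl [2001]. Let $F_k^{-t}$ be the solution after deleting volunteer $t$. Mecke's formula [Last and Penrose, 2017] states that $\mathbb E\sum_{v\in\Pi}h(v,\Pi\setminus v)=\int\mathbb E[h(v,\Pi)]\,\mu(dv)$, for $h\ge0$ and a Poisson process $\Pi$ of intensity $\mu$. It gives
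$$\mathbb E[E_k]=\mathbb E\big[\#\{t:\log s_t\le F_k^{-t}(x_t)\}\big]\le k+n.\tag{6}$$
The inequality holds because a volunteer with $\log s_t>F_k(x_t)$ has $F_k^{-t}=F_k$, and so is not counted.

The value $v(k)=\max J_k$ is convex in $k$, with subgradient $\rho(F_k)$. For $k\le2m$, it satisfies $k\log s_1\le v(k)\le\frac k{2m}v(2m)$, so $v(0^+)=0$. Comparing with the constant function $\log 2m$ gives
$$\int_0^{2m}\rho(F_k)\,dk=v(2m)\ge J_{2m}(\log2m).$$
The right-hand side has mean $2m\log2m-2m=\int_0^{2m}\log k\,dk$. We combine this with (6) and the inequality $\log E_k\le\log(k+n)+\frac{E_k}{k+n}-1$:
$$\int_0^{2m}\mathbb E[\mathrm{KL}(q\|\tilde q_k)]\,dk\le\int_0^{2m}\log\Big(1+\frac nk\Big)dk\le n+n\log\Big(1+\frac{2m}n\Big).$$
Restricting the integral to $[m,2m]$ and dividing by $m$ gives the bound $\varepsilon$.

By Pinsker's inequality, the largest deviation of a marginal of $\tilde q$ from its target has mean at most $\sqrt{\varepsilon/2}$. Hoeffding's maximal inequality, over at most $2n$ categories, adds $\sqrt{\log(4n)/(2K)}$ for the sampling of the members.

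**An exponential moment of $f$.** Fix $k\in[m,2m]$, and let $\varphi(y)=e^y-1-y$. We use the formula $\log\mathbb E\exp\sum_{v\in\Pi}h(v)=\int(e^h-1)\,d\mu$. For $|\nu|<1$, it yields $\log\mathbb E[e^{\nu\Psi(g)}]=k\sum_xq(x)\chi_\nu(g(x))$, where
$$\chi_\nu(y)=\begin{cases}-\dfrac\nu{1+\nu}\big(\varphi(y)-\varphi(-\nu y)\big),&y\ge0,\\[2mm]-\dfrac\nu{1-\nu}\,\varphi\big((1-\nu)y\big),&y<0.\end{cases}$$
For $t\ge0$, we have $t^2/(2+t)\le\varphi(-t)\le t^2/2\le\varphi(t)$. Also $\varphi(t)\le t^2$ on $[0,1]$. Hence
$$\chi_{1/2}(y)\le-\frac{y^2}{8(1+|y|)}\quad\text{for all }y,\qquad\chi_{-1/4}(y)\le y^2\quad\text{for }|y|\le1.$$

Equip $V$ with the Euclidean norm $|g|=\sqrt{k/n}\,\|g\|_q$, so that $\|g\|_\infty\le\eta|g|\le|g|$. Let $\mathbb B$ be its unit ball, and normalise Lebesgue measure so that $\mathbb B$ has volume one. The bounds above give
$$\mathbb E[e^{\Psi(g)/2}]\le e^{-n(|g|-1)/8}\quad\text{on }V,\qquad\mathbb E[e^{-\Psi(g)/4}]\le e^n\quad\text{on }\mathbb B.$$
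Define
$$X=\int_Ve^{\Psi(h)/2+n|h|/16}\,dh,\qquad X'=\int_{\mathbb B}e^{-\Psi(g)/4}\,dg.$$
Then $\mathbb E[X]\le e^{n/8}n!\,(16/n)^n\le(16e^{1/8})^n$ and $\mathbb E[X']\le e^n$.

Since $\Psi(f)\ge\Psi(0)=0$, concavity gives $\Psi(\frac{f+g}2)\ge\Psi(g)/2$. Restrict the integral $X$ to the points $h=(f+g)/2$ with $g\in\mathbb B$, and apply Cauchy–Schwarz:
$$X\ge2^{-n}e^{n(|f|-1)/32}\int_{\mathbb B}e^{\Psi(g)/4}\,dg\ge\frac{2^{-n}e^{n(|f|-1)/32}}{X'}.$$
Taking square roots and using Cauchy–Schwarz again,
$$\mathbb E[e^{n|f|/64}]\le\big(2^ne^{n/32}\,\mathbb E[X]\,\mathbb E[X']\big)^{1/2}\le11^n.$$
As $128\eta\le1$, Jensen's inequality gives
$$\mathbb E[e^{2\|f\|_\infty}]\le\mathbb E[e^{2\eta|f|}]\le11^{128\eta}=1+O(\eta).\tag{7}$$

**Individual chances and sample complexity.** We have $e^{-2\|f\|_\infty}\le\tilde q/q\le e^{2\|f\|_\infty}$, so (7) gives the claim on $\mathbb E[N_x]$. The pilot ends at time $\sigma\le2mMe^{\|f\|_\infty}$. Afterwards, the acceptance rate is
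$$\frac{\sum_xq(x)e^{f(x)}}{\max_xe^{\theta(x)+f(x)}}\ge\frac{e^{-2\|f\|_\infty}}M.$$
Hence $\mathbb E[\tau]\le M(K+2m)\,\mathbb E[e^{2\|f\|_\infty}]$, and (7) completes the proof. ∎
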